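# Graph Learning with a Persistently Noisy Betweenness Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A betweenness oracle reports whether a vertex lies on a shortest path between two others. We use such an oracle to learn a hidden connected, unweighted graph with $n$ vertices and constant maximum degree. Each answer is wrong independently with a known constant probability $p<1/2$, and the errors are persistent: repeating a query returns the same answer. We give a randomized algorithm that makes $n^{1+O(1/\log\log n)}$ queries and takes exponential time. With probability $1-o(1)$, it outputs a subgraph of the hidden graph that contains every shortest path of length at least $C\log n$, for a constant $C$. It recovers bipartite graphs exactly. For $p>0$, the threshold $\log n$ is optimal up to a constant factor, even with unlimited queries.

## 1. Introduction and previous work

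In graph learning, the vertices of a graph are known and its edges must be found by querying an oracle. In graph verification, a candidate edge set is supplied and has only to be checked. Both problems arise in network measurement and in the study of evolutionary trees. Queries are expensive in these settings, so their number is the measure of cost.

The best-studied oracle returns the distance between two vertices. For connected graphs of bounded degree, Kannan et al. (2018) showed that $\tilde O(n^{3/2})$ distance queries suffice for learning and $n^{1+o(1)}$ for verification. Abrahamsen et al. (2016) introduced the weaker betweenness oracle, and Janardhanan (2017) obtained the $n^{1+o(1)}$ verification bound for it. The best previous bounds for learning are as follows.

**Theorem 1 (Abrahamsen et al., 2016; Buraczewski and Gawrychowski, 2026)** *A connected graph of bounded degree can be learned with $\tilde O(n^{3/2})$ error-free betweenness queries, or with $n^{4/3+o(1)}$ error-free distance queries.*

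Janardhanan (2017) motivates betweenness by noting that measured evolutionary distances are unreliable, and ends by asking about almost-linear learning and about other oracles. Betweenness measurements can be unreliable too. If each repetition of a query has a new error, a majority vote removes the problem. But an answer inferred from fixed data will be wrong in the same way every time. Such *persistent* errors have been studied for sorting (Braverman and Mossel, 2008). We know of no earlier result on learning general bounded-degree graphs from either oracle under them.

We prove that, for constant maximum degree, $n^{1+o(1)}$ betweenness queries suffice at every known constant error rate below $1/2$. Persistent errors make exact recovery impossible in general. The algorithm recovers all shortest paths down to length $C\log n$, which is optimal up to the constant, and reports no false edge. Its query bound is below both error-free bounds in Theorem 1.

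The proof borrows several tools:

- the splitting of starshaped sets, from Abrahamsen et al. (2016);
- the cloning of random bits, as in Brennan et al. (2019);
- the control of adaptivity by description length, as in Dwork et al. (2015);
- the halving algorithm (Littlestone, 1988);
- region growing (Awerbuch, 1985), including the doubly logarithmic form of Seymour (1995).

### 1.1. The problem

The hidden graph $G=(V,E)$ is connected, undirected and unweighted, with $n$ vertices and maximum degree at most $\Delta$. Its distance function is $\delta$. The predicate $\mathrm{bet}(u,v,w)$ holds when $\delta(u,v)+\delta(v,w)=\delta(u,w)$. We identify true with $1$ and false with $0$. A vertex $u$ **resolves** an edge $xy$ if $\delta(u,x)\ne\delta(u,y)$.

**Definition 2** *The **noisy betweenness oracle** with error rate $p$ flips each value $\mathrm{bet}(u,v,w)$ independently with probability $p$, once and for all, and answers from the resulting table. The triples $(u,v,w)$ and $(w,v,u)$ share one entry.*

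The algorithm knows $V$, $\Delta\ge3$ and $p\in(0,1/2)$. Hidden constants may depend on $\Delta$ and $p$, and $n$ is sufficiently large. Logarithms are binary.

## 2. Lower bound

We first show how much of the graph the errors can destroy.

**Theorem 3** *For every $p\in(0,1/2)$ there are $c>0$ and a distribution on connected graphs of maximum degree 3 with the following property. Any algorithm, however many queries it makes, has probability $o(1)$ of outputting a subgraph of $G$ that contains all shortest paths of length at least $c\log n$.*

**Proof** Let $\ell=\lceil c\log n\rceil$, with $c$ so small that $p^\ell\ge n^{-1/2}$. A gadget consists of a path $z_1,\dots,z_\ell$, a vertex $u$, and a vertex $w$ adjacent to $u$ and $z_1$. Attach $\lfloor n/(\ell+3)\rfloor$ gadgets, through their vertices $w$, to distinct vertices of a path on the remaining vertices. In each gadget, toss a fair coin to decide whether to add the edge $uz_1$.

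This edge changes only the distances $\delta(u,z_i)$, from $i+1$ to $i$. It therefore changes only the $\ell$ values $\mathrm{bet}(u,w,z_i)$. When present, it lies on a shortest path of length $\ell$, so the algorithm must determine every coin.

Each string of $\ell$ answers has probability at least $p^\ell$ under either outcome of the coin. Hence the best guess is wrong with probability at least $p^\ell/2$. The gadgets are independent, so all guesses are right with probability $\exp(-\Omega(\sqrt n/\log n))$. ■

**Observation 1** *Learning even a path takes $\Omega(n\log n)$ queries, since there are $n!/2$ paths on $V$ and each answer is one bit.*

## 3. Definitions

Let $N_i(X)$ be the set of vertices within distance $i$ of a vertex or set $X$. Let $I(x,y)=\{z:\mathrm{bet}(x,z,y)\}$. Put

$$L=\log n,\qquad j=\lceil L^{0.6}\rceil,\qquad r=\lceil L^{0.8}\rceil,\qquad k=\lceil L^{0.9}\rceil .$$

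We write $Q$ for any factor of the form $2^{O(L^{0.95})}$. An event holds *with high probability* if its failure probability can be made smaller than any fixed power of $1/n$ by adjusting constants. We combine polynomially many such events without comment. All concentration bounds are applications of Hoeffding's inequality.

**Definition 4** *Let $P$ be a walk of length $|P|$ from $x$ to $y$. Its **loss** for a vertex $u$ is*
$$f_P(u)=|P|+\delta(y,u)-\delta(x,u).$$
*If $f_P(u)=0$, then $P$ is **tight** for $u$, and we write $I(P,u)=I(y,u)$.*

Loss lies in $[0,2|P|]$, is additive under concatenation, and satisfies $|f_P(u)-f_P(u')|\le2\delta(u,u')$. For a single edge,
$$f_{xy}(u)=1-\mathrm{bet}(x,y,u)+\mathrm{bet}(y,x,u).\tag{1}$$

A walk that is tight for some vertex is a shortest path. The triangle inequality also gives the following.

**Observation 2** *Let $P$ be tight for $u$ and let $z\in I(P,u)$. Then $P$ is tight for $z$. Every path that starts where $P$ starts and is tight for $z$ is tight for $u$.*

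Although queries cannot usefully be repeated, one oracle can be turned into several worse ones.

**Lemma 5** *We can simulate any constant number of independent oracles, called **copies**, with a common known constant error rate $p'<1/2$. In each copy, all ordered triples have independent persistent errors. A query to a copy costs at most one original query.*

**Proof** Define $p'$ by $p'/(1-p')=\sqrt{p/(1-p)}$. Given an answer $X$, output $(0,1)$ or $(1,0)$, each with probability $p'(1-p')$, and otherwise output $(X,X)$. Store the result. Both bits are wrong with probability $p\,(p'^2+(1-p')^2)=p'^2$, so their errors are independent with rate $p'$. Iterate, and give different bits to the two orders of each triple. ■

The **corrected answer** $(X-p')/(1-2p')$ is bounded, and its mean is the true value. A *fresh* copy is one reserved for a single step of the algorithm and used in all executions of that step. One copy is reserved for the following test.

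**Definition 6** *Let $P$ be a sequence of more than $2j$ vertices. A vertex $u$ **passes** $P$ if most answers to $\mathrm{bet}(x,y,u)$ are true, where $x$ ranges over the first $j$ vertices of $P$ and $y$ over the last $j$.*

**Lemma 7** *With high probability, the following holds for every $u$ and every shortest path $P$ with $|P|\ge2j$. If $P$ is tight for $u$, then $u$ passes $P$. If $u$ passes $P$, then $P$ without its first and last $j$ edges is tight for $u$.*

**Proof** There are at most $n^3\Delta^{2j}$ choices of $u$ and the two end segments. For each, the probability that at least half the answers are wrong is $e^{-\Omega(j^2)}$. So this happens for no choice. If $P$ is tight, all the tested triples are true. If $u$ passes, some tested triple $(x,y,u)$ is true, and the subpath from $x$ to $y$ is tight. ■

## 4. Main result

**Theorem 8** *Fix $\Delta$ and $p\in(0,1/2)$. There are a constant $C$ and a randomized algorithm, given $\Delta$ and $p$, that makes $n^{1+O(1/\log\log n)}$ queries to the noisy betweenness oracle. For every connected unweighted graph $G$ of maximum degree at most $\Delta$, with probability $1-o(1)$ it outputs:*

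1. *a subgraph of $G$ containing every shortest path of length at least $C\log n$, and every edge resolved by at least $2^{(\log n)^{0.95}}$ vertices;*
2. *for all $u,v$, a number between $\delta(u,v)$ and $(1+o(1))\,\delta(u,v)+O((\log n)^{0.85})$.*

In a bipartite graph every vertex resolves every edge, so the subgraph is then $G$ itself.

Sections 4.1–4.3 build estimates of losses and distances. Section 4.4 uses them to find a short list of possible neighbours for each vertex. Section 4.5 confirms the edges.

### 4.1. Finding one path

We identify edges by averaging answers over a large set of vertices. The set may be chosen adaptively, provided it has a short description. Fix a map from bit strings, called *names*, to subsets of $V$. The next lemma uses two fresh copies, which must be independent of this map.

**Lemma 9** *There is a constant $c_0$ for which the following holds with high probability. Let $O$ be any set with a name of $\sigma$ bits and $|O|\ge(\sigma+L)2^{c_0\ell}$, and let $x\in V$. Suppose that for each $x'\in N_{\ell-1}(x)$ we know at most $w$ candidates that include all neighbours of $x'$ in $\bigcup_{o\in O}I(x,o)$. Then $wL2^{O(\ell)}$ queries find a path of length $\ell$ from $x$ that is tight for at least $(8\Delta)^{-\ell}|O|$ members of $O$.*

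**Proof** Put $\theta_h=(8\Delta)^{-h}$. We need averages over $o\in O$ of products $\mathrm{bet}(a,b,o)\,\mathrm{bet}(a',b',o)$. Replace the two factors by corrected answers from the two copies. By a union bound over all names and all $a,b,a',b'$, each average changes by $O(\sqrt{(\sigma+L)/|O|})$. Sampling $L2^{O(\ell)}$ members therefore estimates it within $\theta_\ell/3$.

Suppose we have a path $x=x_0,\dots,x_h$ that is tight for a fraction at least $\theta_h$ of $O$. Let $\pi(y)$ be the average of $\mathrm{bet}(x,x_h,o)\,\mathrm{bet}(x_h,y,o)$. Some neighbour $y$ of $x_h$ has
$$\pi(y)\ge(\theta_h-1/|O|)/\Delta\ge4\theta_{h+1}.$$
So we can find a candidate $y\ne x_h$ with $\pi(y)\ge\theta_{h+1}$.

Now scan the candidates $z\ne x_h$ once, replacing $y$ by $z$ whenever $z\in I(x_h,y)$. This never decreases $\pi(y)$. We can decide the condition because the average of $\mathrm{bet}(x_h,z,o)\,\mathrm{bet}(z,y,o)$ is at least $\theta_{h+1}$ when it holds and zero otherwise.

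For the final $y$, take a neighbour $z$ of $x_h$ in $I(x_h,y)$. It is a candidate. The interval only shrinks during the scan, so $z$ was selected when scanned and was never replaced. Hence $y=z$, and we set $x_{h+1}=y$. ■

### 4.2. Paths to almost all vertices

We need a variant of the error-free splitting procedure of Abrahamsen et al. (2016).

**Lemma 10** *Let $T\subseteq W$, with $I(x,t)\subseteq W$ for all $t\in T$. With high probability, $O(|W|L^2)$ error-free queries $\mathrm{bet}(x,z,z')$, with $z,z'\in W$, find shortest paths from $x$ to all of $T$.*

**Proof** Write $z\preceq z'$ for $\mathrm{bet}(x,z,z')$. This is a partial order. If $I(x,t)\subseteq W$, a maximal chain in $W$ from $x$ to $t$ is a shortest path. We find one with $O(|W|L)$ queries by trying to insert each vertex by binary search. This suffices when $|T|<4$.

Otherwise let $\pi(z)$ be the fraction of $t\in T$ with $z\preceq t$. A maximal $z$ with $\pi(z)>1/2$ has a neighbour $z'\in W$ with $1/(4\Delta)\le\pi(z')\le1/2$. By sampling $O(L)$ members of $T$, find $s\in W$ with $1/(8\Delta)\le\pi(s)\le3/4$. Then find a shortest path from $x$ to $s$.

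Recurse from $s$ on the vertices $z\succeq s$, where the orders defined by $s$ and $x$ agree. Recurse from $x$ on the rest. Transitivity preserves the hypothesis in both parts. The depth is $O(L)$, and each level costs $O(|W|L)$. ■

**Lemma 11** *Let $a\in V$ and $r\le\ell=O(r)$. With $n2^{O(\ell)}$ queries we can declare $2^{O(\ell)}$ vertices lost and compute a sequence $P_t$ for every other vertex $t$. One fresh copy is used last and does not affect which vertices are lost. With high probability over the other randomness, every $t$ that is not lost satisfies:*

*(a) We know a path in $G$ from $a$ to a vertex within distance $2^{O(j)}$ of $t$.*

*(b) $P_t$ is a shortest path of length at least $\ell$ from a vertex of $N_{2j}(a)$ to $t$, unless an event of probability $2^{-\Omega(\ell)}$ occurs. This event depends only on entries of the last copy whose first vertex is in $N_{2\ell}(a)$.*

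**Proof** *Step 1: initial paths.* Keep a family of shortest paths of length $\ell+6j$ from $a$, initially empty. It has at most $\Delta^{\ell+6j}$ members. Given the test copy, the set $O$ of vertices that pass none of them therefore has a name of $2^{O(\ell)}$ bits.

While $O$ is large enough for Lemma 9, apply it with all of $V$ as candidates and add the resulting path. The path is new, since it is tight for a member of $O$. At the end, declare the $2^{O(\ell)}$ members of $O$ lost. Every other vertex becomes a *target* of the first path it passes.

Fix a path $F$ of the family. Write $F[\alpha,\alpha']$ for its part between distances $\alpha$ and $\alpha'$ from $a$. Let $A=F[2j,2j+\ell]$, with first vertex $b$.

For a path $P$ that begins with $A$, an *extension* of $P$ is a shortest path consisting of $P$ and $4j$ further edges. Its *level $h$* is $P$ followed by the first $hj$ of these edges. Below, extensions are always those found so far. Lemma 7 gives:

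$(*)$ If $A$ is tight for $y$ and $y$ passes level $h\ge1$ of an extension, then level $h-1$ is tight for $y$.

A *cell* consists of sets $U\subseteq Y$ and $Z$, some targets, and an ordered list $\mathcal P$. The list has at most $\Delta^{2j}$ shortest paths of equal length, each beginning with $A$. We maintain three conditions.

- (C1) $A$ is tight for all of $U\cup Z$. For each member of $U$ and each target, we know a tight path in $\mathcal P$.
- (C2) If $P\in\mathcal P$ is tight for $y\in U$, then $I(P,y)\subseteq Y$.
- (C3) If $P\in\mathcal P$ is tight for a target $t$, then $I(P,t)\subseteq U\cup Z$.

Let $K=2^{cj}$ for a large constant $c$.

*Step 2: the first cell.* Start with the extension $F[2j,\ell+6j]$ of $A$. Let $X$ consist of the vertices that pass both $F[j,2j+\ell]$ and level 2 of some extension. By Lemma 7, these two tests together show that $A$ is tight for all of $X$. Let $Z$ consist of the members of $X$ that pass no whole extension.

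While $|Z|>K$, apply Lemma 9 to $Z$ from the end of $A$, with $V$ as candidates. This gives a new extension, and we update $X$ and $Z$. At the end, let $\mathcal P$ be the level 2 paths, and put $U=X\setminus Z$ and $Y=V$. The cell receives all targets of $F$.

Condition (C2) is trivial. The path $F[j,\ell+5j]$ is tight for every target, which together with $(*)$ gives (C1). If $P\in\mathcal P$ is tight for a target $t$, so is $F[j,2j]$ followed by $P$. By Observation 2, this longer path is tight for all of $I(P,t)$. Thus $I(P,t)\subseteq X$, proving (C3).

*Step 3: splitting a cell.* We split every cell whose paths are shorter than $L^2$. Begin with no extensions. Let $g_h(y)$ be the first $P\in\mathcal P$ such that $y$ passes level $h$ of an extension of $P$, or $\infty$ if there is none. By $(*)$, we have $g_1(y)\le\dots\le g_4(y)$ for $y\in U$. Call $y\in U$ *regular* if $g_1(y)=g_4(y)\ne\infty$.

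Assign each irregular $y$ to $g_1(y)$ if this is finite, and otherwise to its known tight path. The assigned path $P$ is tight for $y$, and $y$ passes no whole extension of $P$. While more than $K$ vertices are assigned to one path $P$, apply Lemma 9 to them from the end of $P$. By (C2), $Y$ can serve as the candidates. Add the resulting new extension and recompute the assignments.

When this stops, let $Z'$ be $Z$ together with the irregular vertices. Each $P$ with an extension produces a child cell. Its paths are the level 2 paths of $P$, and its sets are $Z'$ and
$$Y'=\{y\in Y:g_2(y)=P\},\qquad U'=\{y\in U:y\text{ regular},\ g_2(y)=P\}.$$
A target $t$ moves to the child $g_3(t)$. If $g_3(t)=\infty$, it *stops*.

Condition (C1) for the child follows from $(*)$. For the other conditions, suppose $P\in\mathcal P$ is tight for $y$ and $z\in I(P,y)$. Then $(*)$ and Observation 2 give
$$g_{h-1}(y)\le g_h(z)\qquad(h=2,3,4).\tag{2}$$
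Let $P'$ be a path of the child of $P$.

For (C2), let $P'$ be tight for $y\in U'$, and let $z\in I(P',y)\subseteq Y$. Then $z$ passes $P'$, so $g_2(z)\le P=g_1(y)\le g_2(z)$. Hence $z\in Y'$.

For (C3), let $P'$ be tight for a target $t$ of the child, and let $z\in I(P',t)\setminus Z'$. By (C3) for the parent, $z$ is a regular member of $U$. Also $g_2(z)\le P=g_3(t)\le g_4(z)$. Hence $z\in U'$.

If $t$ stops and $P$ is its known tight path, (2) shows that $I(P,t)$ contains no regular vertex. So $I(P,t)\subseteq Z'$.

There are at most $L^2$ generations, and each cell finds at most $\Delta^{6j}$ extensions. Every set given to Lemma 9 is determined by the test copy, $F$, and the extensions and choices of $P$ in one cell and its ancestors. It thus has a name of $2^{O(j)}$ bits, with a constant independent of $c$. This justifies the choice of $K$. All sets $Z'$ have size $2^{O(j)}$.

*Step 4: finishing the paths.* Consider a cell whose paths have length at least $L^2$, and one of these paths $P$, ending at $s$. If $P$ is tight for $z$, then $\mathrm{bet}(x,s,z)$ and $\mathrm{bet}(b,x,z)$ hold for all $x\in P$. Otherwise some edge has positive loss. Then either $\mathrm{bet}(x,s,z)$ fails throughout the first half of $P$, or $\mathrm{bet}(b,x,z)$ fails throughout the second half.

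With high probability, two majority votes on a fresh copy therefore decide tightness. Let $W$ be the members of $U\cup Z$ for which $P$ is tight. For $z,z'\in W$, the value $\mathrm{bet}(x,z,z')$ is the same for all $x\in P$, so another vote gives $\mathrm{bet}(s,z,z')$. By (C3), Lemma 10 continues $P$ to every target whose known tight path is $P$.

Now let $t$ be a stopped target, with known tight path $P$ ending at $s$. Since $I(P,t)\subseteq Z'$, we have $\delta(s,t)\le2^{O(j)}$. For $z,z'\in Z'$, the value $\mathrm{bet}(x,z,z')$ is the same for all $x\in A$. Take majority votes over $A$ on the last copy. All are right except with probability $|Z'|^2e^{-\Omega(\ell)}=2^{-\Omega(\ell)}$. A longest chain from $s$ to $t$ in the resulting order is then a shortest path, and we append it to $P$.

This proves (b). For (a), prepend $F[0,2j]$ to the path obtained without the last copy.

The sets $Y$ in one generation are disjoint, and only cells with $U\ne\emptyset$ have children. So a generation has at most $n\Delta^{2j}$ cells, and each $F$ costs $n2^{O(j)}$ queries. ■

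### 4.3. Estimating losses and distances

**Lemma 12** *After $n2^{O(r)}$ queries, we can define tables whose entries are evaluated on demand and which, with probability $1-o(1)$, satisfy the following.*

*(a) For every path $P$ of length $k$ in $G$ and every $u$, the entry $\hat f_P(u)\in[0,2k]$ is within $\beta=\Theta(r)$ of $f_P(u)$. It costs $L^{O(1)}$ queries.*

*(b) For integers $r\le D\le n^2$, the entry $\hat\delta_D(v,z)$ is within $O(\sqrt{Dr})$ of $\min(\delta(v,z),D)$. It costs $DL^{O(1)}$ queries.*

*(c) For integers $k\le\lambda\le n$ and $\lambda\le D\le\lambda L^{0.05}$, the entry $\hat\delta_{D,\lambda}(v,z)$ is within $\lambda$ of $\min(\delta(v,z),D)$. For fixed $v$, the entries for all $z$ in a set $X$ cost $2^{O(k)}|N_\lambda(X)|$ queries in total.*

**Proof** Fix in advance the random bits of Lemma 11 for every possible root. Choose $\lceil L\rceil$ independent uniform roots $a_i$, and apply the lemma to each with $\ell=r$. For every vertex $t$ lost in one of these runs, apply it again with root $t$ and $\ell=c'r$, where $c'$ is a large constant. If $t$ is lost in run $i$, take as $P_t$ the reverse of the sequence that its own run gives for $a_i$, if there is one.

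Call run $i$ *good for $t$* if $P_t$ is a shortest path of length at least $r$ from $N_{2j}(a_i)$ to $N_{2j}(t)$. There are three ways for this to fail.

- The sequence of a vertex that is not lost may be wrong. With probability $1-o(1)$ the balls $N_{2r}(a_i)$ are disjoint, and the failure events for a given $t$ are then independent. The probability that a twentieth of them occur is $2^{-\Omega(rL)}$.
- The root $a_i$ may be lost in the run from $t$. That lost set is independent of the roots and has size $2^{O(r)}$. So this happens for three values of $i$ with probability at most $n^{-3+o(1)}$.
- A reversed sequence may be wrong. Only $L2^{O(r)}$ are used, with a constant independent of $c'$. Each fails with probability $2^{-\Omega(c'r)}$.

Thus, with probability $1-o(1)$, at least 90% of the runs are good for each vertex. We compute each estimate in every run and take the median. It suffices to analyse a run that is good for the one or two vertices involved.

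Let $S_z$ be the last $r$ vertices of $P_z$. They lie within distance $O(r)$ of $z$. We estimate losses of edges by (1), using corrected answers from a fresh copy.

(a) Sum the estimated losses of the edges of $P$ for each $o\in S_u$, and average over $o$. Replacing $u$ by $o$ causes error $O(r)$. With high probability the noise adds $O(\sqrt{kL/r})=O(r)$. There are at most $n^2\Delta^k$ entries, so this holds for all of them. Truncate the result to $[0,2k]$.

(b) For $o\in S_z$,
$$f_{P_v}(o)=|P_v|-|P_z|+\delta(v,z)\pm O(r).\tag{3}$$
If $\delta(v,z)\le D$, this loss is $O(D)$, so only $O(D)$ edges contribute to it.

We locate those edges as follows. Mark the first and last $j$ edges of $P_v$. Starting with $P_v$ itself, process a subpath by lengthening it by $j$ edges on each side, as far as possible, and testing whether $o$ passes. If so, discard the subpath. If not, mark all its edges when there are fewer than $4j$, and otherwise recurse on its halves.

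By Lemma 7, unmarked edges have zero loss. Each edge of positive loss accounts for $O(1)$ failed tests per level and $O(j)$ marked edges. If the search exceeds the resulting bounds of $O(DL)$ tests or $O(Dj)$ marks, then $\delta(v,z)>D$, and we answer $D$.

Otherwise sum the estimated losses of the marked edges and average over $o\in S_z$. The marks are independent of the fresh copy, so with high probability the noise is $O(\sqrt{DjL/r})=O(\sqrt{Dr})$. Solve (3) for $\delta(v,z)$ and truncate at $D$.

(c) Here $\sqrt{Dr}=o(\lambda)$. If $\lambda\le2^k$, use (b) directly.

Otherwise let $G_1$ be the union of the paths from Lemma 11(a) in the first run. Choose a maximal set of its vertices at pairwise $G_1$-distance more than $\lambda/4$. Represent $z$ by the chosen vertex nearest in $G_1$ to the end of its path, or by itself if it is lost. The representative is within distance $\lambda/2$ of $z$, and we use its entry from (b).

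The balls of radius $\lambda/8$ in $G_1$ around the chosen vertices are disjoint. If there are at least two, each has at least $\lambda/8$ vertices. So $X$ has at most $2^{O(r)}+8|N_\lambda(X)|/\lambda$ representatives. Since $|N_\lambda(X)|\ge\lambda$ for nonempty $X$, the bound follows. ■

From now on we condition on these tables being accurate.

### 4.4. Ruling out non-edges

A vertex is **settled** once we know a list of at most $2^{L^{0.95}}$ vertices that contains all its neighbours. Let $m$ be the largest integer with $60^{m+1}\le L^{0.04}$, and put $\gamma=1/m=O(1/\log\log n)$.

For a power $D$ of 60, put $\lambda=D/60^{m+1}$. When $k\le\lambda\le n$, write $e=\hat\delta_{2D,\lambda}$.

The next lemma walks through a settled ball towards a set of vertices. Either the walk ends near half of the set, or it finds a path whose losses split the set with little overlap.

**Lemma 13** *Let $k\le\lambda\le n$, $i\le D$ and $\rho\ge8\lambda$. Suppose all vertices at distance less than $i$ from $a$ are settled. Let $U_0\subseteq N_{i+\rho}(a)$ be a known set of the form $\{u\in V:e(a,u)\le d\}$, with $d$ an integer. With high probability, we can find a graph $H$ on $U_0$ that contains $G[U_0]$ and joins only pairs at distance at most $4\rho$ in $G$. This takes $Q|U_0|^{1+\gamma}$ queries, apart from $nQ$ queries shared by all applications.*

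**Proof** All applications share two objects. The first is a collection of known paths of length $k$, initially empty. The second is a pool of graphs, initially all connected graphs on $V$ of maximum degree at most $\Delta$.

For a path $P$ from $x$ to $y$, each graph $G'$ in the pool proposes the loss $k+\delta_{G'}(y,u)-\delta_{G'}(x,u)$, truncated to $[0,2k]$. The *prediction* is a median proposal. It is a *mistake* if it differs from $\hat f_P(u)$ by more than $\beta$. On finding a mistake, delete all graphs whose proposals differ from $\hat f_P(u)$ by more than $\beta$. This keeps $G$ and at least halves the pool, so it happens $O(nL)$ times.

Put $J=m\lceil\log L\rceil$, $R=(6J+5)\beta$, $\theta=(8\Delta)^{-k}$ and $\tau=\lfloor i/k\rfloor$. We keep a family of pending sets, initially $\{U_0\}$. Every edge of $G[U_0]$ will always be in $H$ or inside a pending set.

Remove a pending set $U$. If $|U|\le2^{ck}$, for a large constant $c$, add to $H$ its pairs with $\hat\delta_k\le k/2$. These include its edges and have distance less than $k$. Otherwise do the following.

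1. Start at $a$ and make up to $\tau$ moves. Each move follows a known path whose average prediction over $U$ is at most $R$. Stop early only if there is no such path. Let $q$ be the vertex reached. No queries are made.
2. If the walk stopped early, apply Lemma 9 to $q$ and $U$ with $\ell=k$. All of $N_{k-1}(q)$ is settled, which supplies the candidates. If the resulting path $P$ is new, record it and return to step 1.
3. Let $\mathcal L$ consist of $P$ if the walk stopped early, and of the $\tau$ paths followed otherwise. Evaluate $\hat f$ on $L^3$ random pairs from $\mathcal L\times U$. If there is a mistake, update the pool and return to step 1.

There are at most $n\Delta^k+O(nL)$ returns in total, each costing $Q$ queries. When step 3 finds no mistake, with high probability at most a fraction $1/L$ of the pairs are mistakes. The predictions then differ from $\hat f$ by at most $2\beta$ on average.

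*Case 1: all $\tau$ moves were made.* Let $\Phi(u)$ be the loss of the whole walk. Its average over $U$ is at most
$$\tau(R+3\beta)\le\lambda L^{0.04}\cdot O(Jr/k)=o(\lambda).$$
Estimate $\Phi(u)$ by $\tau$ times the mean of $\hat f_P(u)$ over a common sample of $L^2$ paths from $\mathcal L$, or by zero if $\tau=0$. Since $2k\tau\le2\lambda L^{0.04}$ and $\tau\beta=o(\lambda)$, with high probability all errors are at most $\lambda$.

Let $U'$ and $U''$ be the members with estimates at most $3\lambda$ and $6\lambda$, respectively. By Markov's inequality, $|U'|\ge|U|/2$. Every neighbour in $U$ of a member of $U'$ lies in $U''$. For $u\in U''$,
$$\delta(q,u)=\delta(a,u)-k\tau+\Phi(u)\le\rho+k+7\lambda\le2\rho .$$
Add all pairs of $U''$ to $H$, and make $U\setminus U'$ pending.

*Case 2: the walk stopped early.* Evaluate $g=\hat f_P$ on $U$. By Lemma 9, a fraction at least $\theta$ has $g\le\beta$. The path was known but not followed, so the average of $g$ exceeds $R-2\beta$. As $g\le2k$, a fraction at least $\beta/(2k)\ge\theta$ has $g\ge(6J+2)\beta$.

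Let $x_h$ be the fraction with $g\le(3h+1)\beta$. After replacing $g$ by $(6J+3)\beta-g$ if necessary,
$$\theta\le x_0\le\dots\le x_J\le1/2 .$$
Some $h<J$ satisfies $x_{h+1}^{1+\gamma}\le x_h$. Otherwise $0<x_0<2^{-(1+\gamma)^J}\le1/n$, which is impossible.

Make the sets $\{g\le(3h+4)\beta\}$ and $\{g>(3h+1)\beta\}$ pending. The values of $g$ at adjacent vertices differ by at most $2+2\beta\le3\beta$, so every edge inside $U$ is inside one of them. Their relative sizes satisfy
$$x_{h+1}^{1+\gamma}+(1-x_h)^{1+\gamma}\le x_h+(1-x_h)(1-\gamma x_h)\le1-\gamma\theta/2 .$$

In every case, including that of small $U$, we spend $Q|U|$ queries apart from returns. The sum of the $(1+\gamma)$th powers of the pending sizes drops by at least $\gamma\theta|U|/2$. This gives the query bound.

It remains to justify Lemma 9, for which we use two new fresh copies. Each pending set has at most $1-\theta$ times the size of its parent, so it has $O(L/\theta)$ ancestors. Given the tables, $U_0$ and each step from parent to child are specified by $L^{O(1)}$ bits. So $U$ has a name of $2^{O(k)}$ bits, with a constant independent of $c$. A large $c$ meets the size requirement. ■

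Algorithm 1 uses these graphs $H$ to list smaller balls, which it settles recursively. It receives a set $W$ with $N_{2D}(a)\subseteq W\subseteq N_{3D}(a)$. Put $D_h=60^h\lambda$.

To **explore** from $v$ at scale $h$, first examine $v$. Accept an examined vertex $z$ if $e(v,z)\le4D_h+\lambda$, and in that case examine its unexamined neighbours in the graph $H_h$ below. Let $t_h$ be the number of examined vertices plus the number of queries used. By Lemma 12(c), we can fix $Q_0=2^{O(k)}$ such that examining a set $X$ gives $t_h\le Q_0|N_\lambda(X)|$. Put $t_0=Q_0$.

**Algorithm 1: Settling a Ball**

**Procedure** *Settle*$(a,D,W)$

- **if** $\lambda<k$, give the list $W$ to each $u\in W$ with $\hat\delta_{2D}(a,u)\le5D/4$, and **return**
- Evaluate $e(a,\cdot)$ on $W$
- **for** $i=0,\lambda,2\lambda,\dots,D$ **do**
  - For $h=1,\dots,m$, build $H_h$ by Lemma 13 on $\{u:e(a,u)\le i+5D_h\}$, with $\rho=6D_h$
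  - **while** some unsettled $v\in W$ has $e(a,v)\le i+2\lambda$ **do**
    - Explore from $v$ at scales $h=1,2,\dots$ until $t_h\le n^\gamma t_{h-1}$
    - Let $W'$ be the vertices accepted at this scale with $e(v,z)\le2D_h+\lambda$
    - *Settle*$(v,D_h,W')$

**Lemma 14** *With high probability, all vertices can be settled with $n^{1+2\gamma}Q$ queries.*

**Proof** Call *Settle*$(a,D,V)$, where $a$ is arbitrary and $D$ is the least power of 60 that is at least $n$. We show by induction on $D$ that every call settles $N_D(a)$. Every call has $D\ge k$.

If $\lambda<k$, then $D=O(L^{0.94})$, so $|W|\le\Delta^{3D+1}\le2^{L^{0.95}}$. The estimation error is at most $D/4$. Hence all of $N_D(a)$ receives the list, and every recipient has all its neighbours in $W$.

Otherwise, at the start of round $i$, all vertices at distance less than $i$ from $a$ are settled. Since $i+6D_h<2D$, the set given to Lemma 13 lies in $N_{i+6D_h}(a)\subseteq W$. So that lemma applies.

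Each chosen $v$ has $\delta(a,v)\le i+3\lambda$. Therefore $H_h$ contains $G[N_{4D_h}(v)]$, and exploration accepts this entire ball. Accepted vertices lie within distance $5D_h$ of $v$. Edges of $H_h$ span distance at most $24D_h$, so examined vertices lie within $29D_h$. Thus
$$|N_{4D_h}(v)|\le t_h\le Q_0|N_{30D_h}(v)|=Q_0|N_{D_{h+1}/2}(v)|.\tag{4}$$
Exploration stops at some $h\le m$, since otherwise $t_m>nQ_0$. The set $W'$ meets the requirement for the recursive call, which settles $v$. Round $i$ therefore settles $N_{i+\lambda}(a)$, completing the induction.

Charge the explorations from $v$ to the recursive call that follows them. By (4) and the stopping rule, a call with parameters $a,D$ is charged at most $mn^\gamma Q_0|N_{D/2}(a)|$ queries and satisfies
$$|N_{4D}(a)|\le n^\gamma Q_0|N_{D/2}(a)|.$$
This inequality also holds for the first call. Each call applies Lemma 13 at most $L$ times. Its total cost, excluding recursive calls and shared queries, is therefore $n^{2\gamma}Q|N_{D/2}(a)|$.

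Two calls with the same $D$ are not nested. The centre of the later one is unsettled after the earlier one ends, so their centres are more than $D$ apart. Their balls of radius $D/2$ are disjoint. Summing over the $O(L)$ values of $D$ proves the bound. ■

### 4.5. Confirming edges

To confirm an edge, we collect $\Theta(\log n)$ vertices of which at least half resolve it in the same direction. They then vote on fresh copies.

**Proof** [Proof of Theorem 8] Apply Lemmas 12 and 14. Let $\alpha=O(\sqrt{kr})=O(L^{0.85})$ bound the error of $\hat\delta_{8k}$. From each $v$, search through the neighbour lists, continuing only from vertices $z$ with $\hat\delta_{8k}(v,z)\le6k+\alpha$. With $nQ$ queries, this gives sets $W(v)$ satisfying
$$N_{6k}(v)\subseteq W(v)\subseteq N_{7k}(v).$$

Join $v$ to each $z\in W(v)$ with weight $\hat\delta_{8k}(v,z)+\alpha$. Cutting shortest paths of $G$ into pieces of length at most $k$ shows that the weighted distances lie between $\delta$ and $\delta+2\alpha\lceil\delta/k\rceil$. This proves part 2.

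For part 1, fix $x$ and write $z\preceq z'$ for $\mathrm{bet}(x,z,z')$. For nonempty sets $A,B$, let $\mu(A,B)$ be the fraction of pairs $(z,z')\in A\times B$ with $z\not\preceq z'$. By transitivity,
$$\mu(A,B)\le\mu(A,A')+\mu(A',B).\tag{5}$$

A *block* is a sequence of $k$ distinct vertices in which consecutive vertices $v,z$ satisfy $z\in W(v)$ and $\hat\delta_{8k}(v,z)\le1+\alpha$. Every path on $k$ vertices is a block. There are $n2^{O(\alpha k)}=2^{o(k^2)}$ blocks. Corrected answers from a fresh copy therefore give, with high probability, estimates $\hat\mu$ within $\eta=1/100$ of $\mu$ for all pairs of blocks.

*Choosing representative blocks.* A *chain* is a tuple $(A_1,\dots,A_5)$ of blocks inside $W(x)$ with $\hat\mu(A_h,A_{h+1})\le\eta$ for all $h<5$. A block $A$ *represents* this chain if $\hat\mu(A_1,A)\le9\eta$ and $\hat\mu(A,A_5)\le9\eta$. While some chain has no selected representative, select its middle block.

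By averaging, each chain has vertices $z\in A_2$ and $z'\in A_4$ with
$$\mu(A_1,\{z\})+\mu(\{z\},A_3)\le4\eta,\qquad \mu(A_3,\{z'\})+\mu(\{z'\},A_5)\le4\eta .$$
If two chains have the same pair $(z,z')$, then by (5) the middle block of either represents the other. So at most $|W(x)|^2$ blocks are selected.

*Collecting voters.* Let $M=\lceil C_0L\rceil$ for a large constant $C_0$. For each selected $A$, start with $O=\emptyset$. While $|O|<M$, look for a block $B$ such that:

- $B$ lies inside $W(x)\cup\bigcup_{o\in O}W(o)$;
- $\hat\mu(A,B)\le11\eta$;
- at least half of $B$ is outside $O$.

Add its vertices to $O$. If there is no such block, abandon $O$. Only $2^{O(k)}$ vertices are involved for each $x$, so all these estimates together use $n2^{O(k)}$ queries.

Let $xy$ be an edge, and let $s\succeq y$ be at distance $5k$ from $x$. Cut a shortest path from $y$ to $s$ into five blocks. They form a chain, represented by some selected $A$. Consider the set $O$ built for $A$.

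Every added block has $\mu(\{y\},B)\le10\eta+12\eta<1/4$ by (5). It brings at least $k/2$ new vertices, of which fewer than $k/4$ fail $\mathrm{bet}(x,y,o)$. So at least half of $O$ satisfies $\mathrm{bet}(x,y,o)$.

Suppose $O$ is abandoned, and let $u\succeq s$. Cut the vertices after $s$ on a shortest path to $u$ into blocks, leaving fewer than $k$ at the end. Each such block $B$ has $\mu(A_5,B)=0$, so $\hat\mu(A,B)\le11\eta$.

The first block lies in $W(x)$, so more than half of it is in $O$. The next block then lies in $W(o)$ for some $o\in O$, and the argument repeats. Hence $\delta(s,u)<2M+k$, and $u$ is within distance $2k$ of $O\cup\{s\}$. In particular, only $2^{O(k)}$ vertices satisfy $u\succeq s$.

Now suppose an edge lies on a shortest path of length at least $4M+12k$, or is resolved by at least $2^{L^{0.95}}$ vertices. In the first case, some orientation $xy$ has a vertex $u\succeq y$ with $\delta(x,u)\ge2M+6k$. In the second, some orientation and some $s$ have at least $2^{L^{0.95}-O(k)}$ vertices $u\succeq s$. In both cases, one of the corresponding sets $O$ reaches size $M$.

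*Voting.* For every $x$, every completed $O$, and all $y,z\in W(x)$, estimate the averages over $o\in O$ of
$$\mathrm{bet}(x,y,o)\qquad\text{and}\qquad\mathrm{bet}(x,z,o)\,\mathrm{bet}(z,y,o).$$
Use corrected answers from two fresh copies, one for each factor. For large $C_0$, with high probability all errors are at most $0.1$. Output $xy$, where $y\ne x$, if for some $O$ the first estimate is at least $0.4$ and the second is below $0.15$ for every $z\in W(x)\setminus\{x,y\}$.

Each edge considered above is output. For the appropriate $O$, its first average is at least $1/2$, and its second averages are zero.

Conversely, suppose $xy$ is not an edge and its first estimate is at least $0.4$. A neighbour $z$ of $x$ in $I(x,y)$ has second average at least $0.3$, so $xy$ is rejected. This proves part 1 for any constant $C$ with $CL\ge4M+12k$.

The total number of queries is $n^{1+2\gamma}Q=n^{1+O(1/\log\log n)}$. We halt the algorithm if it exceeds this bound, which can happen only on the failure event. ■

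**Remark 15** *An error-free oracle can simulate the noisy one. It can then identify the neighbours of $x$ exactly, as the vertices $y\in W(x)\setminus\{x\}$ with no third member of $W(x)$ between $x$ and $y$. So, without errors, the same query bound gives exact learning with probability $1-o(1)$, from betweenness or distance queries.*

## 5. Open problems

The pool of graphs in Lemma 13 has exponential size, and Section 4.5 enumerates superpolynomially many blocks. We do not know whether Theorem 8 can be achieved in polynomial time. There is also a gap between our query bound and the lower bound $\Omega(n\log n)$.

Theorem 3 shows that the threshold on path length has the right order. The threshold on the number of resolving vertices may be far from optimal. Can every edge resolved by $C\log n$ vertices be recovered with $n^{1+o(1)}$ queries?

Finally, Lemma 5 needs all triples to have the same known error rate. It remains open what can be learned when an adversary chooses the answers on a random constant fraction of the triples.
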